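\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assume}{Assumption}
\renewcommand{\theassume}{\Alph{assume}}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}

\title{Adaptive Regulation to Invariant Sets\\ under Separable Parameter Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adaptive state feedback for locally Lipschitz systems with a constant input matrix and matched uncertainty, whose parameters are bounded solutions of a known differential equation. The target is a compact set that attracts all nominal solutions and contains all internally chain transitive nominal sets. Tyukin, Efimov and van Leeuwen treated linear parameterizations with non-expansive parameter dynamics. We show that it is enough for the parameter trajectories to form a separable subset of $L_\infty$. The parameterization may be nonlinear, no excitation is needed, and square-integrable input disturbances are allowed. The controller is finite-dimensional, time-invariant and as smooth as the data. It starts from a prescribed state and its states stay bounded. Conversely, if separability fails, there is a smooth, linearly parameterized plant with a globally asymptotically stable target that no locally Lipschitz controller regulates with bounded states under all such disturbances.
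\end{abstract}

\section{Introduction}

A control goal is often a set of motions, such as a periodic orbit or a family of equilibria. A feedback that reaches this set when the parameters are known may come without a strict Lyapunov function, and the usual adaptive design then does not guarantee convergence. \citet{POM} addressed this difficulty for equilibria. \citet{TEL} addressed it for invariant sets that need not be stable. Their main theorem concerns matched, linearly parameterized uncertainty. It allows the parameters to move according to a known law $\dot\theta=S(\theta)$, provided that
\begin{equation}\label{eq:nonexp}
H\frac{\partial S}{\partial\theta}+\Big(\frac{\partial S}{\partial\theta}\Big)^{T}H\le 0
\quad\text{for some constant } H=H^T>0 .
\end{equation}
Under \eqref{eq:nonexp} no two parameter trajectories move apart. This excludes the bistable law $\dot\theta=\theta-\theta^3$ and the Van der Pol oscillator.

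Other work relaxes some of these requirements and imposes new ones. For constant parameters, \citet{TPL} treat unstable target dynamics with monotone parameterizations, and \citet{KKK} treat unmatched linear parameterizations with an event-triggered controller and a stable equilibrium. For time-varying parameters, the regulation result of \citet{CA} uses regressors that vanish at the target, and \citet{PSBD} use a discontinuous update law. In output regulation, \citet{BI} assume that the steady-state input satisfies a known differential equation, and \citet{WGB} assume a linear exosystem and a polynomial steady-state input. \citet{MPI} allow general exosystems, but their regulator is semiglobal and in general only continuous. \citet{BAM} show the limits of finite-dimensional regulators under unstructured perturbations of the plant. These results leave open which parameter dynamics a Lipschitz controller with bounded states can compensate for every regressor.

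We answer this question for controllers that must tolerate $L_2$ input disturbances. \emph{The problem is solvable for every plant of the class considered if and only if the set of parameter trajectories is separable in $L_\infty$.} The sufficiency part extends the boundedness and regulation statements of the main theorem of \citet{TEL}. It replaces \eqref{eq:nonexp} by separability, linear parameterization by an arbitrary locally Lipschitz one, and their goal function by a weaker condition on the nominal flow. It is global, and no bound on the parameters has to be known.

The result is an existence theorem. Unlike the algorithm of \citet{TEL}, our controller is not given in closed form and must start from a prescribed state. We take all data to be locally Lipschitz, and we claim no robustness to measurement noise or to errors in the controller. The necessity part uses the disturbances and concerns the class of plants as a whole.

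Several ingredients are borrowed. The separability condition is the forward-time form of hereditary non-sensitivity \citep{GM}. The decomposition in Lemma~\ref{lem:order} comes from the theory of fragmentability \citep{JR,Nam}; ordinal ranks play a similar role in online learning \citep{BHM}. Searching along a fixed path and discarding falsified models go back to \citet{Mar} and \citet{ST}. The inner loop uses the integral variable of \citet{US} and nonlinear damping \citep{KKKbook}. Executing discrete steps in alternating phases of a flow follows \citet{Bra}. As in \citet{TEL}, we first design a virtual algorithm and then realize it.

Section~2 states the problem and the assumptions. Section~3 gives the two theorems and proves them, one step per subsection. Section~4 concludes.

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm of a vector. The spaces $L_2$ and $L_\infty$, with norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$, are taken over $[0,\infty)$. Smooth means $C^\infty$.

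\section{Problem formulation}

\begin{defn}
Let $x_{f_0}(t,y)$ be the flow of $\dot x=f_0(x)$. A nonempty compact set $L$ that the flow maps onto itself is \emph{internally chain transitive} if, for all $y,y'\in L$ and $\varepsilon,T>0$, there are points $y=y_0,y_1,\dots,y_k=y'$ in $L$, $k\ge1$, and times $t_i\ge T$ such that $|x_{f_0}(t_i,y_i)-y_{i+1}|<\varepsilon$ for $0\le i<k$.
\end{defn}

The systems under study are
\begin{equation}\label{eq:plant}
\dot x=f(x)+G\big(\phi(x,\theta)+u+w(t)\big),\qquad
\dot\theta=S(\theta),\quad \theta(0)\in\Theta .
\end{equation}
The state $x\in\R^n$ is measured, $u\in\R^m$ is the control, and $G$ is a constant matrix. The maps $f,\phi,S$ are known and locally Lipschitz. The parameter $\theta\in\R^d$ and the disturbance $w\in L_2$ are not measured. The set $\Theta$ is nonempty and closed, possibly all of $\R^d$, and every solution of $\dot\theta=S(\theta)$ starting in $\Theta$ is bounded on $[0,\infty)$. Let $\T\subset L_\infty$ be the set of these solutions.

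\begin{assume}\label{as:target}
The target $\Omega^*\subset\R^n$ is compact. There is a locally Lipschitz $u_0$ such that every solution of the nominal system
\begin{equation}\label{eq:nominal}
\dot x=f_0(x):=f(x)+Gu_0(x)
\end{equation}
exists for $t\ge0$ and tends to $\Omega^*$, and every internally chain transitive set of \eqref{eq:nominal} lies in $\Omega^*$.
\end{assume}

\begin{assume}\label{as:sep}
The set $\T$ is separable in the norm of $L_\infty$.
\end{assume}

We use two known facts about a locally Lipschitz, forward complete system \eqref{eq:nominal}.
\begin{itemize}
\item[(F1)] If all solutions tend to one compact set, there is a compact, globally asymptotically stable attractor \citep{Hale}. Hence there is a smooth, radially unbounded $W\ge0$ with $\nabla W\cdot f_0\le -W$ \citep{TP}.
\item[(F2)] If $\zeta$ is bounded and $\dot\zeta-f_0(\zeta)\to0$, the $\omega$-limit set of $\zeta$ is internally chain transitive \citep{MST,BH}.
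\end{itemize}
The attractor in (F1) may be larger than $\Omega^*$, and $\Omega^*$ need not be stable.

The next proposition compares our assumptions with those of \citet{TEL}. The hypotheses of its first part are their Assumptions 1 and 3--6, in the form in which their proof uses them. Condition \eqref{eq:nonexp} is their Assumption 2.

\begin{prop}\label{prop:compare}
1) Suppose the solutions of \eqref{eq:nominal} are bounded and
$\varphi(\psi)\nabla\psi\cdot f_0\le-\delta\varphi(\psi)^2$
for some $\psi\in C^1(\R^n)$, continuous $\varphi$ and $\delta>0$. If the compact set $\Omega^*$ is the largest invariant set in $\{\varphi(\psi)=0\}$, then Assumption~\ref{as:target} holds.

2) Assumption~\ref{as:sep} holds if every solution in $\T$ is Lyapunov stable, in particular under \eqref{eq:nonexp}. It also holds if every solution in $\T$ is asymptotic to a member of a fixed separable set of bounded continuous functions.
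\end{prop}

\begin{proof}
1) The function $U(x)=\int_0^{\psi(x)}\varphi$ satisfies $\dot U\le-\delta\varphi(\psi)^2$. Its values on $\{\varphi(\psi)=0\}$ are critical values of a $C^1$ function of one variable, so they form a null set. Let $L$ be internally chain transitive and suppose $U$ is not constant on $L$. Pick $c\in(\min_LU,\max_LU)$ outside that null set. Then $\dot U<0$ on $\{U=c\}$. By compactness there is $c'<c$ such that, at all times $t\ge1$, the flow maps $L\cap\{U\le c\}$ into $\{U\le c'\}$. For small $\varepsilon$ no chain leads from $L\cap\{U\le c\}$ to $L\cap\{U>c\}$, a contradiction. So $U$ is constant on $L$, whence $\varphi(\psi)=0$ on $L$ and $L\subset\Omega^*$. By (F2), all nominal solutions tend to $\Omega^*$.

2) Stability makes the map $\theta(0)\mapsto\theta(\cdot)$ continuous from $\Theta$ to $L_\infty$, so its image is separable. Under \eqref{eq:nonexp}, $(\theta-\theta')^TH(\theta-\theta')$ is nonincreasing along pairs of solutions, which gives stability. The last claim holds because the continuous functions tending to zero form a separable space.
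\end{proof}

Thus Assumption~\ref{as:sep} covers every system whose solutions converge to equilibria, or converge with asymptotic phase to one of countably many periodic orbits. This includes both examples in the Introduction. It fails for a harmonic oscillator whose constant frequency, regarded as a component of $\theta$, ranges over an interval: two uniform rotations of the unit circle with different speeds are at distance $2$ in $L_\infty$.

By a \emph{controller} we mean a finite-dimensional system
\begin{equation}\label{eq:controller}
\dot\xi=f_\xi(x,\xi),\qquad u=f_u(x,\xi),\qquad \xi(0)=\xi_0,
\end{equation}
where $f_\xi,f_u$ are defined everywhere and locally Lipschitz, and $\xi_0$ is fixed. We ask when a controller exists such that, for all $x(0)\in\R^n$, $\theta(0)\in\Theta$ and $w\in L_2$, the solution $(x,\xi)$ is bounded and $x(t)\to\Omega^*$.

\section{Main Results}

The design places all possible uncertainties along a line, so that the candidate at a point depends left-continuously on that point. A search variable moves to the right without passing the true uncertainty. It therefore converges, and so do its candidates. We show that it can settle only if the error vanishes. Finally we slow the search down until it is generated by a regular time-invariant system.

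\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:target} and~\ref{as:sep} hold. There is a controller \eqref{eq:controller} of order at most $m+4d+14$, producing an estimate $\hat\theta$, such that for all $x(0)\in\R^n$, $\theta(0)\in\Theta$ and $w\in L_2$:
\begin{itemize}
\item[1)] $x,\xi,u,\hat\theta\in L_\infty$;
\item[2)] $x(t)\to\Omega^*$, and the $\omega$-limit set of $x$ is an internally chain transitive set of \eqref{eq:nominal};
\item[3)] there is $\theta_*\in\T$ such that $\hat\theta-\theta_*\to0$ and $G\big(\phi(x,\theta)-\phi(x,\theta_*)\big)\to0$.
\end{itemize}
If $f,u_0,\phi,S$ are of class $C^k$, $1\le k\le\infty$, then so is the controller.
\end{thm}

\begin{thm}\label{thm:converse}
Let $S$ and $\Theta$ violate Assumption~\ref{as:sep}. Then there are a system \eqref{eq:plant}, a compact set $\Omega^*$ and an initial state $x(0)$ such that:
\begin{itemize}
\item[1)] $n=4$, $m=1$, $f$ and $\phi$ are smooth, and $\phi$ is linear in $\theta$;
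\item[2)] $\Omega^*$ is globally asymptotically stable for \eqref{eq:nominal} with $u_0=0$, so Assumption~\ref{as:target} holds;
\item[3)] for every controller \eqref{eq:controller} and every $\delta>0$ there are $\theta(0)\in\Theta$ and $w$ with $\|w\|_2<\delta$ for which $(x,\xi)$ is unbounded or $x$ does not tend to $\Omega^*$.
\end{itemize}
\end{thm}

Hence, for given $S$ and $\Theta$, the problem is solvable for all systems satisfying Assumption~\ref{as:target} exactly when Assumption~\ref{as:sep} holds.

Statement 3) of Theorem~\ref{thm:main} gives $\hat\theta-\theta\to0$ whenever the motion $x(t)$ distinguishes parameter trajectories asymptotically. For $S=0$ and $\phi(x,\theta)=\phi(x)\theta$, persistent excitation of $G\phi(x(t))$ is enough. For $S\ne0$ it is not enough, even under \eqref{eq:nonexp}, so the third statement of the theorem of \citet{TEL} needs a stronger hypothesis. Indeed, the persistently exciting regressor $(\cos t,\sin t)$ annihilates the solution $(-\sin t,\cos t)$ of $\dot\theta=(-\theta_2,\theta_1)$.

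Subsections 3.1--3.3 construct the virtual algorithm and prove its convergence. Subsection 3.4 realizes it and proves Theorem~\ref{thm:main}. Subsection 3.5 proves Theorem~\ref{thm:converse}.

\subsection{Design of the inner loop}

Factor $G=G_1G_2$ with $G_1$ injective and $G_2$ surjective, and absorb $G_2$ into $\phi,u,w$. We may thus assume that $G$ has a left inverse $G^+$. Put
\begin{equation}\label{eq:inner}
\dot z=G^+f_0(x),\quad z(0)=0,\qquad s=G^+x-z,\qquad
u=u_0(x)-\phi(x,\hat\theta)-\kappa(x,s)s .
\end{equation}
With $\zeta=x-Gs$ and $\Delta=\phi(x,\theta)-\phi(x,\hat\theta)$ we obtain
\begin{equation}\label{eq:error}
\dot\zeta=f_0(\zeta+Gs),\qquad \dot s=-\kappa s+\Delta+w .
\end{equation}

\begin{lem}\label{lem:inner}
Under Assumption~\ref{as:target} there is a smooth $\kappa\ge1$ such that for every $R$ there is $R'$ with the following property. If $\hat\theta$ is continuous and $|x(0)|,|\theta|,|\hat\theta|,\|w\|_2\le R$, then $|x|,|s|\le R'$, and for $t\ge t'$
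\begin{equation}\label{eq:siss}
|s(t)|\le R'\Big(e^{-(t-t')}+\sup_{[t',t]}|\hat\theta-\theta|\Big)+\|w\|_{L_2[t',t]} .
\end{equation}
\end{lem}

\begin{proof}
Take $W$ from (F1). There is a locally bounded $\ell(x,s)$ with
$|\nabla W(\zeta)\cdot(f_0(x)-f_0(\zeta))|\le\ell|s|$.
Let $M(\rho)=2\max\{|\phi(x,\theta)|:|x|,|\theta|\le\rho\}$, so that $|\Delta|\le M(|x|)+M(R)$. Choose a smooth $\kappa\ge\ell^2+M(|x|)^2+3$. For $V=W(\zeta)+\frac12|s|^2$, the inequality $ab\le a^2+b^2$ gives
\[
\dot V\le -W+\big(\ell+M(|x|)+M(R)+|w|\big)|s|-\kappa|s|^2\le -V+2+M(R)^2+|w|^2 .
\]
This bounds $(\zeta,s)$, and hence $x$, in terms of $R$. Estimate \eqref{eq:siss} follows from $\frac{d}{dt}|s|\le-|s|+|\Delta|+|w|$ and the Lipschitz property of $\phi$ on bounded sets.
\end{proof}

\subsection{Ordering of the uncertainties}

An \emph{uncertainty} is a triple $p=(x(0),\theta(0),w)\in P:=\R^n\times\Theta\times L_2$. Define
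\[
D(p,p')=|x(0)-x'(0)|+\|\theta-\theta'\|_\infty+\|w-w'\|_2 .
\]
By Assumption~\ref{as:sep}, $(P,D)$ is separable. For $N\ge1$ let $P_N$ be the set where $|x(0)|,\|\theta\|_\infty,\|w\|_2\le R_0+N$. Here $R_0$ is chosen so that $P_1\neq\emptyset$. Put $P_0=\emptyset$.

We give $P_N$ the product of the Euclidean topologies and the \emph{weak} topology of $L_2$. It is then compact and metrizable. Topological terms refer to this topology unless $D$ is mentioned. The metric $D$ is lower semicontinuous, so closed $D$-balls meet $P_N$ in compact sets.

\begin{lem}\label{lem:order}
Under Assumption~\ref{as:sep} there are maps $\Gamma:\R\to P$ and $\lambda:P\to(0,\infty)$ such that:
\begin{itemize}
\item[1)] $\Gamma$ is left-continuous with respect to $D$, and $\Gamma(g)\in P_N$ whenever $g\le N$, $N\ge1$;
\item[2)] $\Gamma(\lambda(p))=p$ for all $p$;
\item[3)] $\{\lambda\le N\}=P_N$, and $\lambda$ is lower semicontinuous on each $P_N$.
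\end{itemize}
\end{lem}

\begin{proof}
We first describe how to subdivide an interval $(g_-,g_+]$ labelled by a nonempty compact set $K\subset P_N$, with a tolerance $\varepsilon>0$.

Put $K_0=K$. If $K_\alpha\ne\emptyset$, it is covered by countably many closed $D$-balls of radius $\varepsilon/2$. By Baire's theorem, one of them meets $K_\alpha$ in a compact set $Q_\alpha$ with nonempty relative interior $O_\alpha$. Put $K_{\alpha+1}=K_\alpha\setminus O_\alpha$, and take intersections at limit ordinals. Since $K$ is second countable, the process ends at a countable ordinal. By compactness the first empty set has a successor index $\bar\alpha+1$. The sets $O_\alpha$, $\alpha\le\bar\alpha$, partition $K$.

Choose $l_\alpha>0$ with $\sum_{\alpha\le\bar\alpha}l_\alpha=(g_+-g_-)/2$, and put $g_\alpha=g_+-\sum_{\alpha'<\alpha}l_{\alpha'}$. The intervals $(g_{\alpha+1},g_\alpha]$ partition the right half of $(g_-,g_+]$, because for $g$ in that half the least $\alpha$ with $g_\alpha<g$ is a successor. Label $(g_{\alpha+1},g_\alpha]$ by $Q_\alpha$. Label the left half by any one-point subset of $K$.

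Start from the intervals $(N-1,N]$ with labels $P_N$, and subdivide repeatedly with tolerances $1,\frac12,\frac13,\dots$. Each $g>0$ lies in a nested sequence of intervals. Their labels are nested nonempty compact sets with $D$-diameters tending to zero. Let $\Gamma(g)$ be their common point. On $(-\infty,0]$ let $\Gamma$ be a constant in $P_1$. Every interval containing $g$ contains a left neighbourhood of $g$, and $\Gamma$ maps the interval into its label. This proves 1).

Given $p\in P_N\setminus P_{N-1}$, start with $(N-1,N]$. At the $j$th subdivision select the interval whose index $\alpha_j$ satisfies $p\in O_{\alpha_j}$. Left halves are never selected, so the left endpoints $e_j$ increase strictly. Their limit $\lambda(p)$ therefore lies in all selected intervals. This proves 2) and the first claim of 3).

Suppose $\lambda(p')\le e_j$. Then the selection for $p'$ first departs from that for $p$ by step $j$, and it departs to the left. Hence $p'$ lies in $P_{N-1}$, or in the set $K_{\alpha_i+1}$ of the $i$th subdivision for some $i\le j$. These finitely many compact sets do not contain $p$. So $\lambda>e_j$ near $p$, and lower semicontinuity follows on letting $j\to\infty$.
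\end{proof}

\subsection{Design of the virtual algorithm}

Fix three smooth nonnegative functions on $\R$:
\begin{itemize}
\item $\chi$, with support in $(-\frac23,\frac23)$ and $\sum_{l\in\mathbb Z}\chi(\cdot-l)=1$;
\item $\beta$, nondecreasing, zero on $(-\infty,0]$ and positive on $(0,\infty)$;
\item $c$, of period $1$, zero on $[\frac14,1]$, with $\int_0^1c=\log2$.
\end{itemize}
For a smooth $\nu:[0,\infty)\to(0,1]$, to be chosen later, define the slow time $\tau$ by
\[
\dot\tau=\frac{\nu(\tau)}{1+t},\qquad\tau(0)=0 .
\]
Then $\tau\to\infty$, and the real time needed to pass from $\tau=k$ to $\tau=k+1$ tends to infinity with $k$.

The algorithm consists of a peak detector $h$, a register $a=(\bar\sigma,\bar h)$ and the search variable $\sigma$. All start at zero and obey
\begin{equation}\label{eq:virtual}
\begin{aligned}
\dot h&=\beta(|s|^2-h)-\dot\tau\,h,\\
\frac{da}{d\tau}&=c(\tau)\big((\sigma,h)-a\big),\\
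\frac{d\sigma}{d\tau}&=\gamma_k\,c(\tau-\tfrac12)\,\beta\big(F_k(a)-\sigma\big),\qquad k\le\tau\le k+1 .
\end{aligned}
\end{equation}
The smooth functions $F_k$ and the constants $\gamma_k\ge0$ are chosen below. The estimate is
\begin{equation}\label{eq:estimate}
\hat\theta(t)=\sum_{j\ge0}\sum_{l\in\mathbb Z}\chi(\tau-j)\,\chi(\tau\sigma-l)\,\theta_{jl}(t),
\end{equation}
where $\theta_{jl}\in\T$ is the parameter trajectory of $\Gamma(g_{jl})$ and $g_{jl}=(l-1)/(j+1)$. If $\sigma\ge0$, $|\tau-j|<1$ and $|\tau\sigma-l|<1$, then
\begin{equation}\label{eq:nodes}
\sigma-\frac{2(\sigma+1)}{\tau}\le g_{jl}\le\sigma ,
\end{equation}
with no lower bound when $\tau=0$. So $\hat\theta$ is a convex combination of candidates lying just to the left of $\sigma$.

The \emph{run} of $p$ is the solution of \eqref{eq:plant}, \eqref{eq:inner}, \eqref{eq:virtual}, \eqref{eq:estimate} with uncertainty $p$. Let $\sigma_k(p)$ be the value of $\sigma$ at $\tau=k$, and let $a_k(p)=(\bar\sigma_k(p),\bar h_k(p))$ be the value of $a$ at $\tau=k+\frac14$. Note that $\sigma$ is constant on $[k,k+\frac12]$ and $a$ is constant on $[k+\frac14,k+1]$. In particular,
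\begin{equation}\label{eq:average}
\bar\sigma_k=\sum_{i=0}^k2^{-i-1}\sigma_{k-i}.
\end{equation}

\begin{lem}\label{lem:search}
Under Assumptions~\ref{as:target} and~\ref{as:sep} one can choose $F_k,\gamma_k$ successively, using only the restriction of $\nu$ to $[0,k+\frac14]$, so that the following hold for every $p\in P$.
\begin{itemize}
\item[1)] The run of $p$ exists for all $t\ge0$, $\sigma$ is nondecreasing, and $0\le\sigma<\lambda(p)$. The signals $x,s,\hat\theta,h,a$ are bounded, uniformly for $p$ in each $P_N$.
\item[2)] If $k\ge1$ and $a_k(p)\in[0,k]^2$, there are $q\in P$ and $g\in[\lambda(q)-2/k,\lambda(q)]$ such that
\[
|a_k(q)-a_k(p)|_\infty\le\frac2k,\qquad g\le\sigma_{k+1}(p),\qquad
D(\Gamma(g'),q)\le\frac1k\quad\text{for all } g'\in[g,\lambda(q)] .
\]
\end{itemize}
\end{lem}

\begin{proof}
Let $p\in P_N$. As long as $0\le\sigma<\lambda(p)$, Lemma~\ref{lem:order} and \eqref{eq:nodes} give $|\hat\theta|\le R_0+N$. Lemma~\ref{lem:inner} then bounds $x$ and $s$. Also $0\le h,\bar h\le\sup|s|^2$ and $0\le\bar\sigma\le\sigma$. For 1) it therefore suffices to preserve the inequality $\sigma<\lambda(p)$.

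Put $F_0=0$ and $\gamma_0=0$. Let $k\ge1$, and suppose the inequality holds for all runs up to $\tau=k$. Then $a_k$ is defined on $P$, and it does not depend on $F_k,\gamma_k$.

The map $a_k$ is continuous on each $P_N$. Indeed, weak convergence of disturbances implies locally uniform convergence of their primitives. The disturbance enters additively through a constant matrix, and all runs from $P_N$ stay in one compact set. So Gronwall's inequality applies.

For $l\in\{0,\dots,k^2\}^2$ let
\[
V_l=\{p\in P:\ |k\,a_k(p)-l|_\infty\le1\}.
\]
Discard the indices with $V_l=\emptyset$. Each $V_l\cap P_N$ is compact, so by Lemma~\ref{lem:order} the function $\lambda$ attains its minimum on $V_l$ at some $q_l$. There are finitely many $l$. By left continuity there is $\eta\in(0,1/k]$ such that
\[
D(\Gamma(g'),q_l)\le1/k\quad\text{for all } l \text{ and all } g'\in[\lambda(q_l)-2\eta,\lambda(q_l)] .
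\]
Define
\[
F_k(\bar\sigma,\bar h)=\sum_l\chi(k\bar\sigma-l_1)\,\chi(k\bar h-l_2)\,\big(\lambda(q_l)-\eta\big),
\qquad \gamma_k=\frac{\max|F_k|}{\beta(\eta)\log 2}.
\]

If the term $l$ has nonzero weight at $a_k(p)$, then $p\in V_l$, so $\lambda(q_l)\le\lambda(p)$. The weights sum to at most one and $\lambda(p)>0$. Hence $F_k(a_k(p))<\lambda(p)$. Since $\sigma$ increases only while $\sigma<F_k(a_k(p))$, we get $\sigma_{k+1}(p)<\lambda(p)$. This completes the induction for 1).

The choice of $\gamma_k$ gives $\sigma_{k+1}(p)\ge F_k(a_k(p))-\eta$. Otherwise $F_k(a_k(p))-\sigma$ would exceed $\eta$ throughout the step, and $\sigma\ge0$ would increase by at least $\max|F_k|$, which is absurd. If $a_k(p)\in[0,k]^2$, the weights sum to one. Then some $l$ with nonzero weight satisfies $\lambda(q_l)-\eta\le F_k(a_k(p))$. Statement 2) holds with $q=q_l$ and $g=\lambda(q_l)-2\eta$.
\end{proof}

To prove convergence we compare the actual run with the runs of the uncertainties $q$ just found. These runs have almost the same register as the actual one, and their parameters turn out to be well estimated.

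\begin{lem}\label{lem:convergence}
With the choice of Lemma~\ref{lem:search}, in every run $s\to0$, and $\hat\theta-\theta_*\to0$ for some $\theta_*\in\T$.
\end{lem}

\begin{proof}
Fix $p$. In its run $\sigma$ increases to a finite limit $\sigma_*$. Put $p_*=\Gamma(\sigma_*)$, and let $\theta_*$ be the parameter trajectory of $p_*$. By \eqref{eq:estimate}, \eqref{eq:nodes} and left continuity, $\hat\theta-\theta_*\to0$.

\emph{Step 1: the comparison uncertainties converge.} For large $k$, statement 2) of Lemma~\ref{lem:search} provides $q_k$ and $g_k\le\sigma_*$. By \eqref{eq:average}, $\bar\sigma_k(p)\to\sigma_*$, and so $\bar\sigma_k(q_k)\to\sigma_*$. Moreover
\[
\bar\sigma_k(q_k)<\lambda(q_k)\le g_k+2/k\le\sigma_*+2/k .
\]
Thus $\lambda(q_k)\to\sigma_*$ and $g_k\to\sigma_*$, and all $q_k$ lie in one $P_N$. We claim that
\begin{equation}\label{eq:claim}
g_k'\to\sigma_*\ \text{ and }\ g'_k\le\lambda(q_k)\quad\Longrightarrow\quad D(\Gamma(g_k'),p_*)\to0 .
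\end{equation}
For terms with $g_k'\le g_k$ this is left continuity at $\sigma_*$. For the other terms, $D(\Gamma(g_k'),\Gamma(g_k))\le2/k$, and left continuity applies to $g_k$. Taking $g_k'=\lambda(q_k)$ gives $D(q_k,p_*)\to0$.

\emph{Step 2: their registers show a vanishing error.} Fix an integer $J\ge1$ and consider the run of $q_k$ as $k\to\infty$. In this run $\sigma<\lambda(q_k)$, so \eqref{eq:average} gives
\[
0<\lambda(q_k)-\sigma_{k-2J}(q_k)\le2^{2J+1}\big(\lambda(q_k)-\bar\sigma_k(q_k)\big)\to0 .
\]
By \eqref{eq:nodes}, all nodes $g_{jl}$ used for $\tau\ge k-2J$ lie in $[\sigma_*-o(1),\lambda(q_k)]$. By \eqref{eq:claim} and $D(q_k,p_*)\to0$, the supremum of $|\hat\theta-\theta|$ over $\tau\ge k-2J$ tends to zero. The disturbances of the $q_k$ converge in the norm of $L_2$, so their norms over the corresponding real-time intervals also tend to zero. Estimate \eqref{eq:siss} now gives
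\[
\sup_{\tau\ge k-2J+1}|s|\to0 .
\]
Let $C$ bound $h$ in all runs from $P_N$. Whenever $h\ge|s|^2$ we have $dh/d\tau=-h$. Hence $h\le Ce^{1-J}+o(1)$ for $\tau\ge k-J$, and
\[
\bar h_k(q_k)\le C\big(e^{1-J}+2^{-J}\big)+o(1).
\]
As $J$ is arbitrary, $\bar h_k(q_k)\to0$. Therefore $\bar h_k(p)\to0$.

\emph{Step 3: the actual error vanishes.} In the run of $p$ the function $e^\tau h$ is nondecreasing. So
\[
\bar h_k(p)\ge\tfrac12\min_{k\le\tau\le k+1/4}h\ \ge\ \tfrac12e^{-2}\max_{k-1\le\tau\le k}h ,
\]
and $h\to0$. Since $\dot\tau\le1$, the first equation of \eqref{eq:virtual} gives $\int_t^{t+1}\beta(|s|^2-h)\to0$. The function $s$ is uniformly continuous, because $\dot s\in L_\infty+L_2$. It follows that $s\to0$.
\end{proof}

\subsection{Embedding (proof of Theorem~\ref{thm:main})}

The virtual algorithm depends on the unbounded variable $\tau$ and uses infinitely many trajectories $\theta_{jl}$. Four copies of the parameter equation and a slow enough $\nu$ remove both features.

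\begin{lem}\label{lem:embed}
The function $\nu$ can be chosen so that the map from $s$ to $\hat\theta$ given by \eqref{eq:virtual}, \eqref{eq:estimate} and Lemma~\ref{lem:search} is realized by a time-invariant system of order $4d+14$ with a fixed initial state. This system is defined everywhere and is as regular as $S$. Its state is bounded in every run.
\end{lem}

\begin{proof}
Take smooth $\chi_1,\chi_2:\R\to[0,1]$ as follows. The function $\chi_1$ equals $1$ on $[-\frac23,\frac23]$ and has support in $(-\frac34,\frac34)$. The function $\chi_2$ equals $1$ on $[-\frac34,\frac34]$ and has support in $(-1,1)$. Split the pairs $(j,l)$ into four classes $I_1,\dots,I_4$ by the parities of $j$ and $l$. Define functions of $(\tau,\sigma)$ by
\[
\begin{gathered}
A_i=\sum_{I_i}\chi(\tau-j)\chi(\tau\sigma-l),\qquad
X_i=\sum_{I_i}\chi_1(\tau-j)\chi_1(\tau\sigma-l),\\
Y_i=\sum_{I_i}\chi_2(\tau-j)\chi_2(\tau\sigma-l)\,\theta_{jl}(0).
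\end{gathered}
\]
The terms in each sum have disjoint supports. Let $\Phi$ be the flow of $S$, and put $\hat\theta_i=\Phi(tX_i,Y_i)$. Where the term $(j,l)$ of $A_i$ is nonzero, we have $X_i=1$ and $Y_i=\theta_{jl}(0)$. Hence $\hat\theta=\sum_iA_i\hat\theta_i$. Near every point $(\tau,\sigma)$, either $X_i$ vanishes identically or $Y_i$ is a constant in $\Theta$. In both cases
\begin{equation}\label{eq:copies}
\frac{d}{dt}\hat\theta_i=(X_i+t\dot X_i)\,S(\hat\theta_i)+\dot Y_i .
\end{equation}

Put $r=1/(1+t)$ and $b=1/(1+\tau)$. Then
\[
\dot r=-r^2,\qquad\dot\tau=r\nu,\qquad t\dot\tau=(1-r)\nu,\qquad\dot b=-b^2r\nu .
\]
Take as states $r,b,h,a,\sigma$ and $A_i,X_i,\hat\theta_i$, $i=1,\dots,4$. Their total dimension is $4d+14$, and their initial values do not depend on $p$.

Let $\Xi(\tau,\sigma,a,h)$ collect the constant $1$ and the $\tau$-derivatives of $a,\sigma,A_i,X_i,Y_i$, computed from \eqref{eq:virtual} by the chain rule. Setting $d\sigma/d\tau=0$ for $\tau<0$ makes $\Xi$ smooth for all $\tau>-1$, that is, for all $b>0$. By \eqref{eq:virtual} and \eqref{eq:copies}, the state equations are polynomial in the states, $\beta(|s|^2-h)$, $S(\hat\theta_i)$ and the components of $\nu\Xi$. It remains to make $\nu\Xi$ extend smoothly by zero to $b\le0$.

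Let $\nu(\tau)=\sum_{j\ge0}\nu_j\chi(8\tau-j)$. As a function of $(b,\sigma,a,h)$, each product $\chi(8\tau-j)\Xi$ is smooth, and it vanishes for $b$ outside a compact subset of $(0,\infty)$. Choose $\nu_j\in(0,1]$ so that $\nu_j\chi(8\tau-j)\Xi$ has $C^j$-norm at most $2^{-j}$ on $\{|(\sigma,a,h)|\le j+1\}$. Then the series for $\nu\Xi$ converges locally uniformly with all derivatives.

These choices are not circular. The pair $F_k,\gamma_k$ requires $\nu$ only on $[0,k+\frac14]$, hence only the $\nu_j$ with $j\le8k+2$. These constants require $\Xi$ only for $\tau\le k+\frac38$, where it involves only $F_i,\gamma_i$ with $i<k$.

By uniqueness of solutions, the resulting system reproduces the virtual algorithm. The states $r,b,A_i,X_i$ lie in $[0,1]$, and $h,a,\sigma$ are bounded by Lemma~\ref{lem:search}. For $p\in P_N$, inequality \eqref{eq:nodes} and Lemma~\ref{lem:order} give $|\hat\theta_i|\le R_0+N$.
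\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine \eqref{eq:inner} with the system of Lemma~\ref{lem:embed}. The resulting controller has the stated order and regularity. Statement 1) follows from Lemmas~\ref{lem:search} and~\ref{lem:embed} and from $z=G^+x-s$.

By Lemma~\ref{lem:convergence}, $s\to0$. So $x-\zeta\to0$, and \eqref{eq:error} gives $\dot\zeta-f_0(\zeta)\to0$. Statement 2) follows from (F2) and Assumption~\ref{as:target}.

Take $\theta_*$ from Lemma~\ref{lem:convergence} and put $\Delta_*=\phi(x,\theta)-\phi(x,\theta_*)$. Then $\Delta-\Delta_*\to0$. Integrating the second equation of \eqref{eq:error} shows that $\int_t^{t+\varepsilon}\Delta_*\to0$ for every $\varepsilon>0$. Since $\Delta_*$ is uniformly continuous, $\Delta_*\to0$. This proves 3).
\end{proof}

\subsection{Necessity (proof of Theorem~\ref{thm:converse})}

The converse rests on the fact that a Lipschitz controller cannot react to a new input without first seeing an error.

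\begin{lem}\label{lem:react}
Apply a controller \eqref{eq:controller} to a system whose first equation is $\dot x_1=-x_1+u+y(t)$ and whose other right-hand sides are locally Lipschitz functions of $x$ alone. For every $N$ there is $c_N$ with the following property. Let two solutions, with inputs $y$ and $\tilde y$, coincide at $t_0$ and be bounded by $N$ on $[t_0,t_0+2]$. If $y=\tilde y$ on $[t_0+1,t_0+2]$, then
\[
\Big|\int_{t_0}^{t_0+1}(y-\tilde y)\Big|\le c_N\int_{t_0}^{t_0+2}|x_1-\tilde x_1| .
\]
\end{lem}

\begin{proof}
Let $E$ be the integral on the right, and let $C$ denote constants depending on $N$. By Gronwall's inequality, all states other than $x_1$ differ by at most $CE$. Hence $\int_{t_0}^{t_0+2}|u-\tilde u|\le CE$. Integrate the first equation up to $t\in[t_0+1,t_0+2]$. This bounds the left side by $|x_1(t)-\tilde x_1(t)|+CE$. Now average over $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
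\emph{Step 1: trajectories that separate late.} For some $R$, the trajectories starting in the compact set $\Theta_R=\{\theta(0)\in\Theta:\|\theta\|_\infty\le R\}$ form a non-separable set. The same is then true of one of their coordinates, say $\theta_1$. Call a subset of $\Theta_R$ \emph{small} if $\|\theta_1-\tilde\theta_1\|_\infty\le\varepsilon$ for any two trajectories starting in it. We can fix $\varepsilon>0$ so that $\Theta_R$ is not a countable union of small sets.

Remove from $\Theta_R$ all relatively open sets that are countable unions of small sets. By second countability the removed set is itself such a union. The remainder $K$ is therefore nonempty and compact, and no nonempty relatively open subset of $K$ is small.

Let $U_1,U_2,\dots$ list a countable base of nonempty open subsets of $K$, each infinitely often. Put $t_0=1$. By continuous dependence we can choose, successively, trajectories $\theta^k,\tilde\theta^k$ starting in $U_k$ and times $t_k>6t_{k-1}$ such that
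\begin{equation}\label{eq:pairs}
\|\theta^k_1-\tilde\theta^k_1\|_{L_2[0,6t_{k-1}]}\le1/k,\qquad
|\theta^k_1(t_k)-\tilde\theta^k_1(t_k)|>\varepsilon .
\end{equation}
Indeed, it suffices to take them in a nonempty open subset of $U_k$ of small enough Euclidean diameter. Their derivatives are uniformly bounded. So there is $\varepsilon_1\in(0,1)$ such that $|\theta^k_1-\tilde\theta^k_1|\ge\varepsilon/2$ on $[t_k,t_k+\varepsilon_1]$ for all $k\ge1$. Fix a smooth nonzero $B_0:\R\to[0,1]$ with support in $(0,\varepsilon_1)$.

\emph{Step 2: a regressor that is active only near the times $t_k$.} Put $\rho(t)=1/(t-t_1)$ on $[0,2t_1]$, and $\rho(t)=1/(t-t_k)$ on $[3t_{k-1},2t_k]$ for $k\ge2$. On $[2t_k,3t_k]$, $k\ge1$, put
\[
\rho(t)=\frac{1-\varsigma(t/t_k)}{t-t_k}+\frac{\varsigma(t/t_k)}{t-t_{k+1}},
\]
where $\varsigma:\R\to[0,1]$ is smooth, zero on $(-\infty,2]$ and one on $[3,\infty)$. On these last intervals $|\rho|<1$. The function $\mu=-\dot\rho-\rho^2$ vanishes outside them, and $|\mu^{(j)}(t)|\le C_jt^{-2-j}$ for all $j$. Hence $\mu_0(v)=\mu(e^{1/v}-e)$, $0<v\le1$, is flat at $v=0$ and extends by zero to a smooth function on $\R$.

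Let $x=(x_1,x_2,o)\in\R\times\R\times\mathbb C$ obey
\begin{equation}\label{eq:counter}
\begin{aligned}
\dot x_1&=-x_1+B(o)\theta_1+u+w,\qquad \dot x_2=-x_2|x_2|e^{-1/|x_2|},\\
\dot o&=(1-|o|^2)\,o+i\big(1+\operatorname{Re}o+\mu_0(x_2)(1-\operatorname{Re}o)\big)\,o .
\end{aligned}
\end{equation}
Here $B$ is smooth and satisfies $B\big(\frac{1+iv}{1-iv}\big)=B_0(v)$ for $v\in\R$. With $\Omega^*=\{x_1=x_2=0,\ |o|\le1\}$, statements 1) and 2) hold.

On the unit circle, the variable $\rho=\cot(\frac12\arg o)$ satisfies $\dot\rho=-\rho^2-\mu_0(x_2)$. Therefore
\[
x_2(t)=\frac1{\log(t+e)},\qquad o(t)=\frac{\rho(t)+i}{\rho(t)-i},
\]
with $o(t_k)=1$, solve the last two equations. Choose $x(0)$ accordingly, with $x_1(0)=0$. Whatever the control, $B(o(t))=\sum_{k\ge1}B_0(t-t_k)$.

\emph{Step 3: contradiction.} Suppose some controller gives boundedness and convergence for all $(\theta(0),w)$ in the Baire space $K\times\{\|w\|_2<\delta\}$, where $L_2$ now carries its norm topology. The sets on which $\|(x,\xi)\|_\infty\le N$ are closed and cover this space. So one of them contains a nonempty open set. For that $N$, choose $\eta>0$ with
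\[
4c_N\eta<\frac\varepsilon2\int B_0 .
\]
Apply Baire's theorem again, within this open set, to the closed conditions ``$|x_1(t)|\le\eta$ for all $t\ge T$''. We obtain a time $T$, a basic set $U$ and a ball around some $w$, such that both bounds hold on the product of $U$ and the ball.

Take a large $k$ with $U_k=U$ and $t_k\ge T$, and put
\[
\tilde w=w+\mathbf 1_{[0,t_k]}\,B(o)\,(\theta_1^k-\tilde\theta_1^k).
\]
By \eqref{eq:pairs}, $\|\tilde w-w\|_2\le1/k$, so $\tilde w$ lies in the ball. The inputs $y=B(o)\theta_1^k+w$ and $\tilde y=B(o)\tilde\theta_1^k+\tilde w$ agree up to $t_k$, and so do the two solutions. On $[t_k,t_k+2]$ we have $y-\tilde y=B_0(t-t_k)(\theta_1^k-\tilde\theta_1^k)$. Lemma~\ref{lem:react} gives $\frac\varepsilon2\int B_0\le4c_N\eta$, contrary to the choice of $\eta$.
\end{proof}

\begin{rem}
The chain condition cannot be deleted from Assumption~\ref{as:target}, even when $\phi=0$. Consider
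\[
\dot x_1=-x_1+u+w,\qquad \dot o=(1-|o|^2)\,o+i\big(\tfrac12|o-1|^2+x_1^2\big)\,o,\qquad\Omega^*=\{0\}\times\{0,1\}.
\]
If $u=w=0$ and $o\ne0$, the angle $\vartheta=\arg o$ is nondecreasing and $\dot\vartheta=1-\cos\vartheta+O(e^{-2t})$. For large $t$ it cannot cross the curves $2\pi j-e^{-t}$ from below. So it converges, and all nominal solutions tend to $\Omega^*$.

Along any controlled solution with $|o|=1$ that tends to $\Omega^*$, the remainder $v=\lim\vartheta-\vartheta\ge0$ obeys $\dot v=-(1-\cos v)-x_1^2$. Hence $\int_t^\infty x_1^2\le v(t)=O(1/t)$. If a controller succeeded from such an initial state for all $w\in L_2$, Baire's theorem would give $N$ and a ball of disturbances on which $\|(x,\xi)\|_\infty\le N$ and $t\int_t^\infty x_1^2\le N$ for all $t$. Adding a fixed small pulse to the centre of the ball at a late time then contradicts Lemma~\ref{lem:react}.

Here $x\cdot f_0(x)\le1-|x|^2$, so the nominal system has a finite $L_2\to L_\infty$ gain. That property, which is the hypothesis of the second theorem of \citet{TEL}, therefore cannot replace the chain condition in Theorem~\ref{thm:main}.
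\end{rem}

\section{Conclusion}

For systems \eqref{eq:plant} with targets satisfying Assumption~\ref{as:target}, we have determined which parameter dynamics can always be compensated by a locally Lipschitz controller with bounded states under $L_2$ input disturbances. They are those whose trajectories form a separable subset of $L_\infty$. This class contains the non-expansive systems and many multistable and oscillating ones. It does not contain a sinusoid whose frequency is only known to lie in an interval.

The controller has at most $m+4d+14$ states. This number does not depend on $n$, whereas the algorithm of \citet{TEL} has $n+2d$ states. Our proof gives no convergence rate and no practical tuning rule. Explicit algorithms for particular separable systems remain to be found, as does the exact condition when disturbances are absent.

\end{document}
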